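# On-Off Identification over the Diffusion-Based Poisson Channel: A Staircase Law for the Code Size at Fixed Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple molecular transmitter either releases a fixed dose or stays silent. We ask how many messages it can identify deterministically over the one-dimensional diffusion-based Poisson channel of Zhao, Miszewski, Deppe and Pierobon, which is memoryless and has no background noise. For a fixed dose $A$ and fixed error probabilities $\lambda_1,\lambda_2$, put $\beta=A^{-1}\ln((1-\lambda_1)/\lambda_2)$. We prove that the largest code of length $n$ has order $2^n n^{-\lfloor\beta\rfloor-1/2}$. The bounds match up to a constant factor if $\beta$ is not an integer, and up to a factor $O(\ln n)$ if it is. At integer $\beta$ and for $\lambda_1>0$, the $t^{-1/2}$ tail of Brownian absorption is a borderline case: any faster power-law tail increases the code size by a factor $n^{1+o(1)}$. Finally, if $\lambda_1>0$ and $\beta$ is below the absorption probability of the first slot, we find the exact asymptotic code size. It is the Sperner number times a theta function of the error probabilities.

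## 1 Introduction

In molecular communication (MC), a receiver often waits for one particular command, such as the order to release a drug. This task is modeled by identification, due to Ahlswede and Dueck [1]. The receiver selects a message and tests whether it was sent. In deterministic identification (DI), the encoder uses no randomness.

The first-order behavior of DI is known for the basic channels. For a discrete memoryless channel, the capacity is the logarithm of the number of distinct rows of the channel matrix [1, 2]. For the discrete-time Poisson channel (DTPC) with a continuum of inputs, codes have size $2^{Rn\log n}$ [3], and the optimal rate $R=1/2$ was recently established in [4]. For the binary symmetric channel, bounds on the gap to capacity are studied in [5].

Zhao, Miszewski, Deppe and Pierobon [6] proposed a DTPC whose gain at time $t$ is the probability that a Brownian molecule has been absorbed by that time. Their rate $1/4$ uses a continuum of doses, whereas their simulations use on-off keying (OOK). The simulated Type II error shows a sawtooth pattern, which they trace to the integrality of Hamming distances in their codebooks. This suggests a question: how large can an OOK code for this channel be, and does stepwise behavior persist when the codebook and the decoder are both optimal?

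In this paper, we show that it does. There are only $2^n$ OOK words, so the quantity of interest is the redundancy $n-\log_2N$. At fixed error probabilities, the optimal redundancy is asymptotic to a half-integer multiple of $\log_2 n$. The multiple jumps whenever $\lambda_2/(1-\lambda_1)$ crosses a power of $e^{-A}$. We also determine the multiple at each jump, where it depends on the tail of the absorption time. On the lowest step, under a condition on the first slot, we obtain the code size up to a factor $1+o(1)$. To our knowledge, the order of the redundancy was not known even for a constant gain.

Our basic codebooks are classical. They are constant-weight codes of Graham and Sloane [7], which satisfy the distance condition of Bose and Rao [8] for unidirectional errors. The main contribution is the converse. Its combinatorial predecessors are Sperner's theorem [9] with Lubell's chain proof [10], Katona's theorem on families without close containments [11], and the bound of Gunby, He, Narayanan and Spiro on antichain codes [12]. From [12] we borrow the idea of deleting and inserting random elements of a codeword and counting boundary crossings.

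These theorems do not apply directly, because a DI code need not be an antichain or have a minimum distance above one. Indeed, if both error probabilities exceed the probability of losing the first pulse, any two words form a DI code. The converse must therefore use the fact that one decoder faces all other codewords at once.

*Outline:* Section 2 describes the model and states the results. Section 3 proves the staircase law, and Section 4 proves the other two theorems. Section 5 evaluates the bounds, and Section 6 lists what remains open.

## 2 System Model and Main Results

We use the channel of [6] with inputs $0$ and $A$, where $A>0$ is fixed. An OOK word is identified with the set $x\subseteq[n]$ of slots in which a dose is released. The counts $Y_1,\dots,Y_n$ are independent, with

$$Y_t\sim\mathrm{Poisson}(Aa_t)\quad(t\in x),\qquad Y_t=0\quad(t\notin x).$$

We write $W^n(\cdot|x)$ for their law. For diffusion coefficient $D$ and receiver distance $L_R>0$, with time measured in slots, the gains are

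$$a_t=\operatorname{erfc}\!\left(\frac{L_R}{\sqrt{4Dt}}\right).$$

More generally, we call gains *admissible* if $0<a_1\le a_2\le\cdots$ and $a_t\to1$. A constant gain is included after rescaling $A$. The diffusion gains are admissible. By concavity of the error function, they also satisfy

$$1-a_t\ge c_0\,t^{-1/2}\quad\text{for all }t\ge1,\text{ with a constant }c_0>0.\tag{1}$$

**Definition (OOK DI code).** Let $\lambda_1\ge0$, $\lambda_2>0$ and $\lambda_1+\lambda_2<1$. An $(n,N,\lambda_1,\lambda_2)$ OOK DI code is a family $\mathcal C$ of $N$ subsets of $[n]$, with decoding regions $\mathcal D_u\subseteq\mathbb N_0^n$, such that

$$W^n(\mathcal D_u|u)\ge1-\lambda_1,\qquad W^n(\mathcal D_u|v)\le\lambda_2\qquad\text{for all }u\ne v\in\mathcal C.$$

Let $N^*(n)$ be the largest possible $N$, and set

$$\beta\triangleq\frac1A\ln\frac{1-\lambda_1}{\lambda_2}>0,\qquad r\triangleq\lfloor\beta\rfloor.$$

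All limits are for $n\to\infty$. Implied constants may depend on $A$, $\lambda_1$, $\lambda_2$ and the gains.

**Theorem 1 (staircase law).** Let the gains be admissible.

1. If $\beta$ is not an integer, then $N^*(n)=\Theta(2^nn^{-r-1/2})$.
2. If $\beta$ is an integer and (1) holds, then $N^*(n)=\Omega(2^nn^{-r-1/2})$ and $N^*(n)=O(2^nn^{-r-1/2}\ln n)$.

In particular, the diffusion-based DTPC satisfies, for every $\beta$,

$$\log_2N^*(n)=n-\left(\lfloor\beta\rfloor+\tfrac12\right)\log_2n+O(\log\log n).$$

The exponent $1/2$ in (1) cannot be replaced by a larger one.

**Theorem 2 (faster absorption).** Let the gains be admissible, with $1-a_t=O(t^{-\alpha})$ for some $\alpha>1/2$. If $\lambda_1>0$ and $\beta$ is an integer, then

$$\log_2N^*(n)=n-\left(\beta-\tfrac12\right)\log_2n+O(\log\log n).$$

Let $\Phi$ be the standard normal distribution function, and put $\zeta_i=\Phi^{-1}(1-\lambda_i)$.

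**Theorem 3 (exact constant).** Let the gains be admissible. If $\lambda_1>0$ and $\beta<a_1$, then

$$\lim_{n\to\infty}\frac{N^*(n)}{\binom n{\lfloor n/2\rfloor}}=\sum_{l\in\mathbb Z}\exp\left(-\frac{(\zeta_1+\zeta_2)^2}{e^A-1}\,l^2\right).$$

## 3 Proof of Theorem 1

We use the notation

$$q_t=e^{-Aa_t},\qquad q=e^{-A},\qquad \kappa=e^A-1,\qquad F_u(x)=W^n(\mathcal D_u|x).$$

Thus $q_t$ is the probability that a pulse in slot $t$ is lost, $q\le q_t\le q_1<1$, and $\lambda_2=(1-\lambda_1)q^\beta$. We abbreviate $x\setminus\{t\}$ to $x-t$, and assume throughout that $n$ is large.

A subset $x$ of an $m$-element set is *balanced* if $\big||x|-m/2\big|\le m^{2/3}$. By Hoeffding's inequality, the unbalanced subsets form a fraction of at most $2e^{-2m^{1/3}}$. They can therefore be discarded in all converse bounds.

### 3.1 Achievability

Since $r+1>\beta$, there is a constant $t_0$ with $(1-\lambda_1)q_{t_0}^{r+1}<\lambda_2$. Choose a prime $P\in(n,2n]$. Following [7], sort the sets $u$ in a middle layer of the subsets of $\{t_0,\dots,n\}$ by the residues

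$$\sum_{t\in u}t^j \bmod P,\qquad j=1,\dots,r.$$

Let $\mathcal C$ be a largest class. Then $|\mathcal C|=\Omega(2^nn^{-r-1/2})$.

Suppose that distinct $u,v\in\mathcal C$ have $|u\setminus v|=|v\setminus u|=d\le r$. The two difference sets have the same first $d$ power sums modulo $P$. By Newton's identities, they are the root sets of the same polynomial over $\mathbb F_P$, although they are disjoint. Hence $|v\setminus u|\ge r+1$.

Let $Z_u$ be the number of slots $t\in u$ with $Y_t>0$. Define

$$\mathcal D_u=\{Y_t=0\text{ for all }t\notin u,\ \text{ and }Z_u\ge\theta_u\},\tag{2}$$

where $\theta_u$ is the largest integer for which $F_u(u)\ge1-\lambda_1$. By the Berry–Esseen theorem, the atoms of $Z_u$ tend to zero uniformly, so $F_u(u)=1-\lambda_1+o(1)$. The function $F_u$ is increasing on subsets of $u$. The Type II error therefore satisfies

$$F_u(v)=F_u(u\cap v)\prod_{t\in v\setminus u}q_t\le(1-\lambda_1+o(1))\prod_{t\in v\setminus u}q_t.\tag{3}$$

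This is below $\lambda_2$, which proves the lower bound in both parts.

### 3.2 Converse between the jumps

Now consider an arbitrary code. Let $z\subseteq v$. Given that all pulses in $v\setminus z$ are lost, the output of $v$ has the law of the output of $z$. Hence

$$F_u(v)\ge F_u(z)\prod_{t\in v\setminus z}q_t.\tag{4}$$

The next lemma, a biased Fourier expansion, limits how well a decoder can notice missing pulses.

**Lemma 1.** Let $F=W^n(\mathcal D|\cdot)$ for any region $\mathcal D$, and let $x\subseteq[n]$. There are real numbers $c_x(S)$, $S\subseteq x$, such that

$$F(x\setminus J)=\sum_{S\subseteq J}c_x(S)\quad\text{for all }J\subseteq x,\qquad\sum_{S\subseteq x}\kappa^{-|S|}c_x(S)^2\le1.$$

In particular, $\sum_{t\in x}(F(x)-F(x-t))^2\le\kappa$.

*Proof.* Under input $x$, the variables $\xi_t=\mathbf 1\{Y_t=0\}/q_t-1$, $t\in x$, are independent and centered, with variances $1/q_t-1\le\kappa$. The likelihood ratio of input $x\setminus J$ to input $x$ is $\prod_{t\in J}(1+\xi_t)$. Expanding it gives the identity with $c_x(S)=\mathbb E[\mathbf 1_{\mathcal D}\prod_{t\in S}\xi_t]$. The products $\prod_{t\in S}\xi_t$ are orthogonal with squared norms at most $\kappa^{|S|}$, so Bessel's inequality gives the bound. ∎

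Let $x=x^{(0)}\supset x^{(1)}\supset\cdots$ be obtained by deleting a uniformly random element at each step. Lemma 1 gives

$$\big\|F(x^{(j+1)})-F(x^{(j)})\big\|_{L^2}\le\sqrt{3\kappa/n}\qquad\text{whenever }|x|-j\ge n/3.\tag{5}$$

Let $\Sigma_n(h)$ be the maximum of $\sum_{j\in T}\binom nj$ over sets $T\subseteq\{0,\dots,n\}$ whose elements differ pairwise by more than $h$. If $h/\sqrt n\to g>0$, then

$$\Sigma_n(h)\sim\vartheta(g)\binom n{\lfloor n/2\rfloor},\qquad\vartheta(g)\triangleq\sum_{l\in\mathbb Z}e^{-2g^2l^2}.\tag{6}$$

To see this, move the elements of $T$ toward the one nearest to $n/2$ until all gaps equal $h+1$. The sum does not decrease, so a residue class modulo $h+1$ is optimal. By the de Moivre–Laplace theorem and the Gaussian tail bound for binomial coefficients, the normalized sum over such a class is $\sum_le^{-2g^2(l+\tau)^2}+o(1)$, uniformly in its offset $\tau$. By Poisson summation, this periodic function of $\tau$ has positive Fourier coefficients. Its maximum is therefore at $\tau=0$.

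**Lemma 2.** Let $s,h\ge0$ be integers, and let all words of a DI code $\mathcal C$ have size at least $s+h$. Put

$$\pi_u=\Pr\big[F_u(u^{(j)})>\lambda_2q^{-s}\text{ for all }s\le j\le s+h\big].$$

Then $\sum_{u\in\mathcal C}\pi_u\binom{|u|}s\le\Sigma_n(h)$.

*Proof.* Let $X_0\subset\dots\subset X_n$ be a uniformly random maximal chain of subsets of $[n]$. Let $E_u$ be the event that $X_{|u|-s}\subseteq u$ and that $F_u(X_{|u|-j})>\lambda_2q^{-s}$ for all $s\le j\le s+h$. Given the first condition, the chain from level $|u|-s$ downward has the law of $u^{(s)},u^{(s+1)},\dots$. Thus

$$\Pr[E_u]=\pi_u\binom{|u|}s\Big/\binom n{|u|-s}.$$

Suppose that $E_u$ and $E_v$ both occur, with $u\neq v$ and $0\le|u|-|v|\le h$. Then (4) with $z=X_{|v|-s}$ gives $F_u(v)>\lambda_2$, a contradiction. Hence $\sum_u\mathbf 1_{E_u}\binom n{|u|-s}\le\Sigma_n(h)$ always holds. Taking expectations proves the lemma. ∎

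Let $s$ be an integer with $0\le s<\beta$, so that $\gamma=1-\lambda_1-\lambda_2q^{-s}>0$. Take $h=\lfloor\gamma\sqrt n/(4\sqrt\kappa)\rfloor$. For a balanced codeword $u$,

$$1-\pi_u\le\Pr\Big[\sum_{j<s+h}\big|F_u(u^{(j+1)})-F_u(u^{(j)})\big|\ge\gamma\Big]\overset{(a)}\le\frac{s+h}\gamma\sqrt{\frac{3\kappa}n}\le\frac12,$$

where $(a)$ follows from Markov's inequality and (5). Lemma 2 and (6) now give

$$N^*(n)=O(2^nn^{-s-1/2})\qquad\text{for every integer }0\le s<\beta.\tag{7}$$

If $\beta$ is not an integer, we may take $s=r$. This proves part 1.

### 3.3 Converse at a jump

Assume (1) and $\beta=r\ge1$. Put $\varepsilon=(1-\lambda_1-\lambda_2)/4$.

**Step 1: choosing a time scale.** Let $M$ be a large constant. For $i=1,\dots,M$, let $B_i$ be the set of slots in $(2^{-i}n,2^{1-i}n]$, and let $m_i=|B_i|$. Every $t\in B_i$ satisfies $t\le3m_i$. Discard the codewords $u$ for which some $u\cap B_i$ is unbalanced in $B_i$.

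Call an $r$-set $I\subseteq u\cap B_i$ *shared* if another codeword is obtained from $u\setminus I$ by adding $r$ slots of $B_i$. For a shared $I$, (4) and (1) give

$$F_u(u\setminus I)\le\lambda_2q^{-r}e^{-rAc_0/\sqrt{3m_i}}\le F_u(u)-\frac{c_1}{\sqrt{m_i}},\qquad c_1=\frac{(1-\lambda_1)Ac_0}2.\tag{8}$$

We show that a decoder cannot be this sensitive on all $M$ scales. Apply Lemma 1 to $F_u$ at $x=u$. Let $w_i(u)$ be the sum of $c_u(S)^2$ over $S\subseteq u\cap B_i$ with $1\le|S|\le2r$. The blocks are disjoint, so some $i=i(u)$ satisfies

$$w_i(u)\le(1+\kappa)^{2r}/M.$$

A uniform $r$-subset $I$ of $u\cap B_i$ contains a given nonempty $S$ with probability at most $3r/m_i$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big(F_u(u)-F_u(u\setminus I)\big)^2\le\frac{3r2^r\,w_i(u)}{m_i}.$$

By (8), the fraction of shared sets is at most $3r2^rw_i(u)/c_1^2$. Moreover, $(F_u(u)-F_u(u\setminus J))^2\le4^rw_i(u)$ for every $J\subseteq u\cap B_i$ with $|J|\le2r$. We can therefore fix $M$, independently of $n$ and of the code, such that for $i=i(u)$:

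- **(P1)** At most one tenth of the $r$-subsets of $u\cap B_i$ are shared.
- **(P2)** $F_u(u\setminus J)\ge\lambda_2+3\varepsilon$ for all $J\subseteq u\cap B_i$ with $|J|\le2r$.

Group the codewords by $i(u)$ and by their part outside $B_{i(u)}$. Fix one group, with block $B$ of size $m=\Theta(n)$. With the common outside part frozen, we regard the group as a family $\mathcal C$ of balanced subsets of $B$, and each $F_u$ as a function on subsets of $B$. Lemma 1 remains valid for these functions. Summing over the groups, it suffices to prove

$$|\mathcal C|=O(2^mm^{-r-1/2}\ln m).\tag{9}$$

We may thus assume that $|\mathcal C|\ge2^mm^{-r-1/2}$.

Put $k=\lceil3(r+1)\ln m\rceil$ and $K=rk$. We will use the estimate

$$\binom{m'}j\Big/\binom{m''}j=1+o(1)\qquad\text{for }j\le K\text{ and }m',m''=m/2+O(m^{2/3}).\tag{10}$$

**Step 2: a function of small total variation.** For $x\subseteq B$ and $0\le\ell\le r$, define

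$$G_{u,\ell}(x)=\min_{J\subseteq x,\ |J|\le\ell}F_u(x\setminus J),\qquad\phi(x)=\max_{u\in\mathcal C}G_{u,r}(x).$$

If $J$ attains the minimum for $x-t$, then

$$G_{u,\ell}(x)-G_{u,\ell}(x-t)\le F_u(x\setminus J)-F_u((x-t)\setminus J)=-\sum_{S\subseteq J}c_x(S\cup\{t\}).$$

The square of the last sum is at most $2^r\sum_{S\ni t,\,|S|\le r+1}c_x(S)^2$. Summing over $t$ gives

$$\sum_{t\in x}\big(G_{u,\ell}(x)-G_{u,\ell}(x-t)\big)_+^2\le\Gamma\triangleq2^r(r+1)(1+\kappa)^{r+1}.\tag{11}$$

Applying (11) to a codeword that attains $\phi(x)$, we get $\sum_{t\in x}(\phi(x)-\phi(x-t))_+\le\sqrt{\Gamma m}$. Since $0\le\phi\le1$, we also have

$$\Big|\sum_x\sum_{t\in x}\big(\phi(x)-\phi(x-t)\big)\Big|=\Big|\sum_x(2|x|-m)\phi(x)\Big|\le2^m\sqrt m.$$

The identity $|d|=2d_+-d$ now yields

$$\sum_x\sum_{t\in x}|\phi(x)-\phi(x-t)|=O(2^m\sqrt m).\tag{12}$$

**Step 3: sets from which random deletions rarely reach a codeword.** Call $x$ *high* if $\phi(x)\ge\lambda_2+2\varepsilon$. We claim that, if $x$ is high and $|x|\ge m/3$, then

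$$\Pr[x^{(j)}\in\mathcal C]=O\big((K^3/m)^{r+1}\big)\qquad\text{for }r+1\le j\le K.\tag{13}$$

Let $u$ attain $\phi(x)$. Follow the value of $G_{u,\ell}$ along the deletions, starting with $\ell=r$. Call a step from $y$ to $y-t$ *bad* if $G_{u,\ell}(y)-G_{u,\ell}(y-t)>\varepsilon/K$. After a bad step, decrease $\ell$ by one, or declare failure if $\ell=0$.

By (11), each step is bad with conditional probability $O(K^2/m)$. Failure requires $r+1$ bad steps among at most $K$, so it has probability $O((K^3/m)^{r+1})$.

By definition, $G_{u,\ell-1}(y-t)\ge G_{u,\ell}(y)$. Unless failure occurs, the tracked value therefore does not decrease at a bad step, and it falls by at most $\varepsilon$ in total. In that case $F_u(x^{(j)})\ge\lambda_2+\varepsilon$, so $x^{(j)}$ is not a codeword other than $u$. Finally, $\Pr[x^{(j)}=u]\le1/\binom{|x|}j=O(m^{-r-1})$. This proves (13).

Call $x$ *covered* if $x\setminus I$ is high for at least half of the $r$-sets $I\subseteq x$. Let $x$ be covered, with $|x|\ge m/3+r$. Split its first $K$ deleted elements into consecutive $r$-sets $I_1,\dots,I_k$.

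Given the earlier sets, $I_i$ is within total variation distance $O(K/m)$ of a uniform $r$-subset of $x$. So $x\setminus I_i$ is high with conditional probability at least $1/3$. Given $I_i$ alone, $x^{(K)}$ has the law of $(x\setminus I_i)^{(K-r)}$. By (13) and a union bound over $i$,

$$\Pr[x^{(K)}\in\mathcal C]\le(2/3)^k+O\big(k(K^3/m)^{r+1}\big)=o(m^{-r-1/2}).\tag{14}$$

**Step 4: counting.** Choose $U\in\mathcal C$ uniformly. Given $U$, choose independently a uniform $r$-set $I\subseteq U$ and a uniform $K$-set $J\subseteq B\setminus U$. Put $X=U\cup J$. For every possible value $x$ of $X$, (10) gives

$$\Pr[X=x]=\frac{\binom{|x|}K}{\binom{m-|x|+K}K}\cdot\frac{\Pr[x^{(K)}\in\mathcal C]}{|\mathcal C|}\le\frac{2\Pr[x^{(K)}\in\mathcal C]}{|\mathcal C|}.$$

By (14) and the assumed size of $\mathcal C$, the set $X$ is covered with probability $o(1)$. Given $(U,J)$, the set $I$ is within total variation distance $O(K/m)$ of a uniform $r$-subset of $X$. Hence $X\setminus I$ fails to be high with probability at least $1/2-o(1)$.

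On the other hand, (P2) gives $\phi(U\setminus I)\ge\lambda_2+3\varepsilon$. Together with (P1), this shows that

$$\Pr\big[I\text{ is not shared and }\phi(U\setminus I)-\phi(X\setminus I)\ge\varepsilon\big]\ge\tfrac13.$$

A pair $z\subset y$ arises as $(U\setminus I,X\setminus I)$ from at most one triple $(U,I,J)$ with $I$ not shared. By (10), this triple has probability

$$\frac1{|\mathcal C|\binom{|U|}r\binom{m-|U|}K}=O\left(\frac1{|\mathcal C|\,m^r\binom{|y|}K}\right).$$

Summing over the pairs, with $y$ restricted to $\big||y|-m/2\big|\le2m^{2/3}$, we obtain

$$|\mathcal C|\,m^r=O\Big(\sum_y\mathbb E\big|\phi(y^{(K)})-\phi(y)\big|\Big)\overset{(a)}=O\Big(\frac Km\sum_x\sum_{t\in x}|\phi(x)-\phi(x-t)|\Big)\overset{(b)}=O\Big(\frac{K2^m}{\sqrt m}\Big).$$

In $(a)$ we use the triangle inequality over the $K$ steps. All sets visited have size at least $m/3$, and for each of them $\sum_y\Pr[y^{(j)}=x]\le\binom{m-|x|}j/\binom{|x|+j}j\le2$ by (10). Step $(b)$ is (12). This proves (9) and completes the proof of Theorem 1. ∎

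## 4 Proofs of Theorems 2 and 3

### 4.1 Proof of Theorem 2

Here $\beta=r\ge1$, and the converse is (7) with $s=r-1$.

For achievability, let $1-a_t\le C_0t^{-\alpha}$, and fix $\nu\in(1,2\alpha)$. For a large constant integer $m_0$, put $m_{i+1}=m_i^\nu$ and $B_i=\{t\le n:m_i<t\le m_{i+1}\}$. Only $O(\log\log n)$ of these blocks are nonempty.

Sort a middle layer of the subsets of $\{m_0+1,\dots,n\}$ by the first $r-1$ power sums modulo $P$ and by all residues $|u\cap B_i|\bmod(r+1)$. A largest class $\mathcal C$ has at least $2^nn^{-r+1/2}(\ln n)^{-O(1)}$ words. As in Section 3.1, distinct words satisfy $|v\setminus u|=|u\setminus v|\ge r$.

Give slot $t\in B_i$ the weight $\omega_t=C_1m_i^{-\alpha}$, where $C_1$ is specified below and does not depend on $m_0$. For large $m_0$,

$$\sum_t\omega_t^2\le C_1^2\sum_im_i^{\nu-2\alpha}\le1.$$

We first use a randomized decoder. It rejects if a molecule is counted outside $u$. Otherwise it accepts with probability $\Phi(V)$, where

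$$V=\theta_u+\sum_{t\in u}\omega_t\mathbf 1\{Y_t>0\}.$$

Since $0<\lambda_1<1$, we can choose $\theta_u\in\mathbb R$ with $F_u(u)=1-\lambda_1$.

Under input $u$, we have $\operatorname{Var}V\le1/4$ and $\mathbb E\,\Phi(V)=1-\lambda_1$. Chebyshev's inequality then bounds $|\mathbb EV|$ by a constant $C_2$ depending only on $\lambda_1$, and gives $\Pr[|V|\le C_2+1]\ge3/4$. Let $V'$ be $V$ without the term of slot $t\in u$. As $\omega_t\le1$,

$$F_u(u)-F_u(u-t)=(1-q_t)\,\mathbb E\big[\Phi(V'+\omega_t)-\Phi(V')\big]\ge c_2\omega_t,$$

with $c_2=\frac34(1-q_1)\Phi'(C_2+3)$. We set $C_1=(rAC_0+1)/c_2$.

The function $F_u$ is again increasing on subsets of $u$, and the identity in (3) holds. If $|v\setminus u|>r$, then $F_u(v)\le(1-\lambda_1)q_{m_0}^{r+1}$, which is a constant below $\lambda_2$ for large $m_0$.

If $|v\setminus u|=r$, the residue conditions force $u\setminus v$ and $v\setminus u$ to meet each block equally often. Let $B_i$ be the first block that they meet. Then

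$$F_u(v)\le\big(1-\lambda_1-c_2C_1m_i^{-\alpha}\big)\,q^re^{rAC_0m_i^{-\alpha}}\le\lambda_2e^{-m_i^{-\alpha}}\le\lambda_2e^{-n^{-\alpha}}.\tag{15}$$

It remains to remove the randomization. The acceptance probability depends only on the set $T$ of slots with positive counts. Given $T$, these counts have a law that does not depend on the input. Its atoms are at most $\tau^{|T|}$ for a constant $\tau<1$, because the Poisson means lie in $[Aa_1,A]$.

For each $T$, choose a set of outputs whose conditional probability is at least the prescribed acceptance probability and exceeds it by at most $\tau^{|T|}$. The Type I error does not increase. The Type II error increases by at most $\mathbb E\,\tau^{|T|}=e^{-\Omega(n)}$, which the margin in (15) absorbs. ∎

### 4.2 Proof of Theorem 3

Put $g^*=(\zeta_1+\zeta_2)/\sqrt{2\kappa}>0$. The claimed limit is $\vartheta(g^*)$, and $\Phi(\zeta_1-g^*\sqrt{2\kappa})=\lambda_2$.

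**Achievability.** Fix $g>g^*$ and an integer $M$, and let $h=\lceil g\sqrt n\rceil$. Take all sets of sizes $\lfloor n/2\rfloor+lh$ with $|l|\le M$, and use the decoder (2).

If $v\not\subseteq u$, then (3) gives $F_u(v)\le(1-\lambda_1+o(1))q_1$. This is below $\lambda_2$ because $\beta<a_1$.

If $v\subsetneq u$, then by monotonicity it suffices to treat $|u\setminus v|=h$. Under both inputs, $Z_u$ has variance $(1+o(1))q(1-q)n/2$. Its two means differ by $(1+o(1))(1-q)h$. These estimates are uniform, since $q_t\to q$. The Berry–Esseen theorem gives

$$F_u(v)=\Phi\big(\zeta_1-g\sqrt{2\kappa}\big)+o(1)<\lambda_2.$$

The code size divided by $\binom n{\lfloor n/2\rfloor}$ tends to $\sum_{|l|\le M}e^{-2g^2l^2}$. Now let $M\to\infty$ and $g\downarrow g^*$.

**Converse.** Fix $0<g<g^*$ and let $h=\lfloor g\sqrt n\rfloor$. Define $\eta>0$ by $\Phi(\zeta_1-g\sqrt{2\kappa})=\lambda_2+3\eta$. We show that $\pi_u\to1$ in Lemma 2 with $s=0$. The argument applies to any sequence of codes and balanced codewords $u$, so the convergence is uniform. Write $V_j=F_u(u^{(j)})$.

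First fix $b\in(0,g]$, and put $j=\lfloor b\sqrt n\rfloor$ and $\rho=j/|u|$. Let $R\sim\mathrm{Binomial}(|u|,\rho)$ be independent of the deletions. Then $u^{(R)}$ omits each element of $u$ independently with probability $\rho$. With $\xi_t$ as in Lemma 1,

$$\mathbb EV_R=\mathbb E_u[\mathbf 1_{\mathcal D_u}\Lambda],\qquad\Lambda=\prod_{t\in u}(1+\rho\xi_t),$$

where $\mathbb E_u$ denotes expectation under input $u$. The $\xi_t$ are uniformly bounded, so

$$\ln\Lambda=\rho\sum_t\xi_t-\frac{\rho^2}2\sum_t\xi_t^2+O(n\rho^3)$$

converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$, where $\sigma=b\sqrt{2\kappa}$. For $\tau=e^{\sigma\zeta_1-\sigma^2/2}$, the Neyman–Pearson argument gives

$$\mathbb EV_R\ge\tau(1-\lambda_1)-\mathbb E_u(\tau-\Lambda)_+\longrightarrow\Phi(\zeta_1-\sigma)\ge\lambda_2+3\eta.$$

The Efron–Stein inequality and Lemma 1 give

$$\operatorname{Var}V_R\le\rho\,\mathbb E\sum_{t\in u^{(R)}}\big(F_u(u^{(R)})-F_u(u^{(R)}-t)\big)^2\le\rho\kappa\to0.$$

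Moreover, $|R-j|\le n^{1/3}$ with probability $1-o(1)$. By (5), the total variation of $(V_i)$ over this range of indices has expectation $O(n^{-1/6})$. Hence $V_R-V_j\to0$ in probability, and

$$\Pr\big[V_{\lfloor b\sqrt n\rfloor}\le\lambda_2+2\eta\big]\to0.\tag{16}$$

This also holds for $b=0$, since $V_0\ge1-\lambda_1$.

Apply (16) to $b=ig/M$ for $i=0,\dots,M$. By (5) and Minkowski's inequality, the total variation of $(V_i)$ between two consecutive grid points has $L^2$ norm at most $g\sqrt{3\kappa}/M+o(1)$. Markov's inequality for its square and a union bound over the $M$ intervals give

$$\limsup_{n\to\infty}\,(1-\pi_u)\le\frac{3\kappa g^2}{M\eta^2}.$$

Since $M$ is arbitrary, $\pi_u\to1$. Lemma 2 and (6) now give $N^*(n)\le(\vartheta(g)+o(1))\binom n{\lfloor n/2\rfloor}$. Letting $g\uparrow g^*$ completes the proof. ∎

## 5 Numerical Result

We evaluate the formulas at the parameters of the block-length simulation in [6], namely 100 molecules per pulse and a constant absorption probability of $0.083$. This corresponds to $A=8.3$ and $a_t\equiv1$.

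At $n=26$, take the construction of Section 3.1 with $P=29$, $t_0=1$ and $\theta_u=0$. Counting and (3) give the following guarantees.

| Number $r$ of power sums | Code size at least | Type I error | Type II error at most |
|---|---|---|---|
| 0 | 10,400,600 | 0 | $2.5\times10^{-4}$ |
| 1 | 358,642 | 0 | $6.2\times10^{-8}$ |
| 2 | 12,367 | 0 | $1.6\times10^{-11}$ |

For comparison, the rate $0.1$ used in [6] corresponds to about $4{,}800$ words at this length, with logarithms to base 2.

For $\lambda_1=\lambda_2=10^{-3}$, the limit in Theorem 3 is about $18.2$, and the layers of an asymptotically optimal code are about $0.069\sqrt n$ apart. The normal approximation behind this value needs many lost pulses, that is, $ne^{-A}\gg1$. It should not be applied at $n=26$.

## 6 Discussion and Conclusion

At fixed error probabilities, OOK identification over the diffusion-based DTPC needs only logarithmic redundancy, and this redundancy changes in steps. Each further factor $e^{-A}$ in the Type II error costs asymptotically $\log_2n$ bits, whatever the decoder. Between the jumps, $D$ and $L_R$ affect the code size by at most a constant factor.

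At a jump, the decoder must compensate for the molecules that have not yet been absorbed. Its total squared sensitivity is bounded, while a $t^{-1/2}$ tail demands a fixed share of it on every dyadic time scale. This is why Brownian absorption falls on the more expensive side of each jump.

Two gaps remain. We have not determined the logarithmic factors at the jumps, and we have the exact constant only under the conditions of Theorem 3. In addition, the constructions rely on silent slots producing no counts. Finding the redundancy in the presence of background molecules or inter-symbol interference is a natural next problem.
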